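# A Klee–Minty Cube for Epoch-wise Descent in Randomly Initialised Two-layer Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In epoch-wise double descent, the generalisation error falls, rises and falls again during training. For two-layer linear networks, Olmin and Lindsten explain this as a superposition of U-shaped curves, at most one per hidden unit, assuming an initialisation that decouples the weights. We ask whether the explanation extends to random initialisation, and find that it can fail by an exponential margin. For every width $h\ge4$ we construct a data set, fixed before the weights are drawn, on which gradient flow with high probability passes arbitrarily close to $2^{h-2}$ different diagonal models, in Gray code order. The generalisation error then has at least $2^{h-4}$ descents, each of depth about $2/h$ times the error of the zero predictor, while the training loss is almost constant. The result covers Gaussian initialisation with a common variance and equal learning rates, and the labels are arbitrarily close to labels that permit decoupling. In contrast, if the second layer is initialised orthogonally and the first learns infinitely faster, the training path has at most quadratic length on every normalised data set.

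## 1 Introduction

Classical theory predicts that a model which has started to overfit will continue to do so. Double descent shows otherwise, both when the model grows (Belkin et al., 2019) and when training is prolonged (Nakkiran et al., 2021). The second form, *epoch-wise* double descent, matters for early stopping. Having seen the error rise, we would like to know how often, and how far, it can come down again.

The prevailing explanation is that features are learnt at different speeds, so that the error is a sum of shifted bias-variance curves (Heckel and Yilmaz, 2021; Pezeshki et al., 2022). Linear regression with several input scales can have several descents in this way (Bodin and Macris, 2022). Olmin and Lindsten (2024) carry the explanation over to two-layer linear networks and derive a necessary condition for double descent from it. Following Saxe et al. (2014) and Gidel et al. (2019), they assume that the input and input-output covariances share singular vectors, and that the initial weights are aligned with these vectors. They leave open what happens when the weights are coupled, and whether a faster second layer then becomes a cause of double descent, as Heckel and Yilmaz suggest for ReLU networks.

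An example built on carefully tuned initial weights would not settle the matter, since the decoupled theory might still describe a typical run. In this paper we therefore choose only the data. The weights are drawn afterwards, from a distribution given to us. We

- construct data on which a randomly initialised network tours all vertices of an $(h-2)$-dimensional cube of feature sets, so that its error has exponentially many deep descents and is not close to any superposition of U-shaped curves;
- show that it matters which layer is faster, by bounding the length of the training path quadratically in the opposite limit.

Related work shows that linear networks are benign in other respects. Their loss has no spurious local minima (Baldi and Hornik, 1989), and gradient flow converges (Bah et al., 2022), at an exponential rate for wide networks (Zhang and Peyré, 2026). The imbalance between the layers is known to shape the dynamics (Tarmoun et al., 2021; Kunin et al., 2024). Gusev et al. (2026) find non-monotone accuracy at vanishing initialisation, and Chen et al. (2021) design model-wise curves with many descents.

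Our construction doubles a path by repeated folding. This idea comes from Klee and Minty (1972), and also appears in Nesterov's Chebyshev–Rosenbrock function (Gürbüzbalaban and Overton, 2012) and in the exponential Lasso path of Mairal and Yu (2012). For diagonal networks, Pesme and Flammarion (2023) relate training to a Lasso-type algorithm and bound the number of saddles visited by $2^d$. We know of no earlier example in which a fully connected linear network has exponentially many descents from a random initialisation.

## 2 Preliminaries

The network has weight matrix $W=BA$, with first layer $A\in\mathbb R^{h\times d_x}$ and second layer $B\in\mathbb R^{d_y\times h}$. Given data $X\in\mathbb R^{n\times d_x}$ and $Y\in\mathbb R^{n\times d_y}$, it is trained by the gradient flow

$$\dot A=-\eta_a\nabla_A\mathcal L,\qquad \dot B=-\eta_b\nabla_B\mathcal L,\qquad \mathcal L=\tfrac1{2n}\|Y-XW^\top\|^2, \tag{1}$$

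with $\eta_a,\eta_b>0$. Norms are Euclidean (Frobenius) unless marked otherwise. We take $\Lambda=n^{-1}X^\top X$ diagonal and positive definite, and use the whitened weights and target

$$M=W\Lambda^{1/2},\qquad T=n^{-1}Y^\top X\Lambda^{-1/2}.$$

Every pair $(\Lambda,T)$ comes from a data set, for example $n=d_x$, $X=\sqrt n\,\Lambda^{1/2}$ and $Y=\sqrt n\,T^\top$.

Like Olmin and Lindsten, we assume a linear true model $\overline W$ and identify the test input covariance with $\Lambda$. Put $\overline M=\overline W\Lambda^{1/2}$. After dropping constants, the training and generalisation errors are

$$\mathcal L=\tfrac12\|T-M\|^2,\qquad \mathcal L_{\mathcal G}=\tfrac12\|\overline M-M\|^2 .$$

Their assumption of shared singular vectors holds when $T=[\mathbb I\ \ 0]$, and their decoupled dynamics then keep $M$ diagonal.

We number coordinates from $0$ and write $A=[a\ \ A']$, where $a$ is column $0$. The orthogonal projection onto a subspace $V$ is $P_V$.

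## 3 Theory

We first record a constraint obeyed by every decoupled model. We then reduce the coupled dynamics to a flow on subspaces, and use this flow to violate the constraint. Proofs are in Appendix A.

### 3.1 Total descent under the decoupled dynamics

Call a curve a *superposition* if it is a finite sum of non-negative curves, each of which is monotone or U-shaped. The error of a decoupled network is a superposition (Olmin and Lindsten, 2024, Proposition 2), and so is that of linear regression.

**Proposition 1.** *If $\ell$ is a superposition and $t_1<t_2<\cdots$, then*

$$\sum_l\max\{\ell(t_l)-\ell(t_{l+1}),0\}\le\ell(t_1).$$

However many terms there are, all future descents together cannot exceed the present error.

### 3.2 Coupled dynamics with a positive imbalance

Rescaling $B$, $\Lambda$ and time reduces (1) to the case $\eta_a=\eta_b=1$, with $B$ replaced by $\sqrt{\eta_a/\eta_b}\,B$. Lemmas 1–4 use this normalisation. Let

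$$\Omega=\{(A,B):A'A'^\top-B^\top B\succ0\}.$$

Write $\Lambda=N^2D^2$, where $D=\operatorname{diag}(\mu,D')$ and $D'\succeq\mathbb I$ is diagonal. For large $N$ the second layer fits the features of the first almost instantly. The first layer then follows the *reduced flow*

$$\dot A=\nabla f(A),\qquad f(A)=F(\operatorname{row}(AD)),\qquad F(V)=\tfrac12\|TP_V\|^2. \tag{2}$$

Since $f$ depends only on the row space, $\nabla f(A)A^\top=0$. In particular, (2) conserves $AA^\top$.

**Lemma 1.** *Fix $T$ and $D'$. There are maps $\pi_\mu:\Omega\to\mathbb R^{h\times d_x}$, for $\mu\ge0$, with the following properties.*

1. *For $\mu>0$ and $t>0$, $M(t)\to TP_{\operatorname{row}(\bar A(t)D)}$ as $N\to\infty$, where $\bar A$ solves (2) from $\pi_\mu(A(0),B(0))$.*
2. *As $\mu\to0$, $\pi_\mu(A,B)\to\pi_0(A,B)=[a\ \ \pi'(A',B)]$. Here $\pi'\pi'^\top=A'A'^\top-B^\top B$ and $\pi'(A',0)=A'$, and preimages of null sets under $\pi'$ are null.*

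### 3.3 Epoch-wise multiple descent from random initialisation

Fix $m\ge2$, and let $h=m+2$ and $d_x\ge d_y=2h$. A word $w\in\{0,1\}^m$ selects the $h$ features

$$S(w)=\{0,2\}\cup\{2j+2+w_j:1\le j\le m\}.$$

Let $P_w$ be the projection onto these coordinates. Then $E_w=[\mathbb I\ \ 0]P_w$ is the diagonal model that has learnt exactly these features.

The *Gray code* $w^1,\dots,w^{2^m}$ lists all words and is defined recursively. To pass from length $j$ to length $j+1$, replace the $l$th word $w$ by $(w,0),(w,1)$ if $l$ is odd, and by $(w,1),(w,0)$ if $l$ is even.

#### 3.3.1 A ridge through all vertices

Let $K$ be a set of coordinates. A subspace that projects isomorphically onto $\mathbb R^K$ has a unique basis

$$v_i=e_i+\sum_{k\notin K}q_{ik}e_k,\qquad i\in K .$$

We call the $q_{ik}$ its *$K$-coordinates*, and say that $q_{ik}$ is *forward* if $k>i$ and *backward* otherwise. The subspaces whose backward coordinates vanish form a Schubert cell $\mathcal C_K$. We use

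$$I=\{0,2,4,\dots,2m+2\},\qquad J=\{1,2,4,\dots,2m+2\}.$$

When the input scales increase rapidly, forward coordinates move quickly and backward coordinates hardly move. For a while, the flow therefore sees only the restriction of $F$ to a cell. Although $F$ is just a principal component objective, its restriction can have an exponentially long ridge.

**Lemma 2.** *For every $\beta>0$ there are a target with $\|T-[\mathbb I\ \ 0]\|<\beta$ and a smooth curve $V(x)\in\mathcal C_I$, $|x|\le\bar x$, with $q_{23}=x$, such that:*

1. *$V(x)$ is a non-degenerate local maximum of $F$ on $\mathcal C_I\cap\{q_{23}=x\}$, and $\frac{d}{dx}F(V(x))>0$.*
2. *There are $0<x_1<\dots<x_{2^m}<\bar x$ with $\|P_{V(x_l)}-P_{w^l}\|<\beta$.*
3. *$T^\top T=\operatorname{diag}(s,G')$ with $s>\lambda_{\max}(G')$, and the $h$th largest eigenvalue of $G'$ exceeds the next. If $V^*$ is the span of the leading $h$ eigenvectors of $G'$, then for some subspace $V^\circ\perp e_0,e_1,e_3$,*

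$$V^*=\mathbb R(e_1+e_3)\oplus V^\circ,\qquad V(0)=\mathbb Re_0\oplus V^\circ .$$

#### 3.3.2 Reaching and following the ridge

The main difficulty is to bring a random network to the foot of the ridge. We choose the diagonal entries of $D$ as

$$d_0=\mu,\qquad d_1=1,\qquad d_3=d_2/\epsilon,\qquad d_{k+1}=d_k/\epsilon^2\quad(k\ge1,\ k\ne2), \tag{3}$$

with $\mu$ far smaller than $\epsilon$. Feature $0$ is then the most valuable feature, but at first it is almost invisible. Almost every run settles at $V^*$, the optimum without this feature. Much later, the network abruptly exchanges the direction $e_1+e_3$ for $e_0$, and this places it at $V(0)$.

Call $A$ *$\kappa$-ready* if $\|A\|_{\rm op}\le\kappa$, $\|A_I^{-1}\|_{\rm op}\le\kappa$, and the $I$-coordinates of $\operatorname{row}(AD)$ are within $\kappa\epsilon$ of those of $V(0)$. Here $A_I$ is the submatrix with columns in $I$. In the next two lemmas, $T$ is fixed by Lemma 2.

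**Lemma 3.** *For all $\kappa\ge1$ and $\theta>0$ there is $\kappa'$ such that the following holds for every sufficiently small $\epsilon$. Suppose that $A_\infty=[a\ \ A'_\infty]$ satisfies*

$$\|A_\infty\|_{\rm op}\le\kappa,\quad A'_\infty A_\infty'^\top\succeq\kappa^{-2}\mathbb I,\quad \operatorname{row}(A'_\infty D')=V^*,\quad|\det (A_\infty)_I|\ge\theta .$$

*Then $A_\infty$ has a neighbourhood such that, for all sufficiently small $\mu>0$, every solution of (2) that enters it is $\kappa'$-ready at a later time.*

**Lemma 4.** *For every $\kappa'$ there is $C$ such that the following holds for all sufficiently small $\epsilon$ and all $0<\mu\le\epsilon^2$. If a solution of (2) is $\kappa'$-ready, then $P_{\operatorname{row}(AD)}$ subsequently passes within $C\epsilon$ of $P_{V(x_1)},\dots,P_{V(x_{2^m})}$, in this order.*

#### 3.3.3 Lower bound on the number of descents

**Theorem 1.** *Fix learning rates $\eta_a,\eta_b>0$ and $\delta>0$. Suppose that $(A(0),B(0))$ has a density, or that $A(0)$ has a density and $B(0)=0$. Let*

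$$p=\Pr\big(\eta_bA'(0)A'(0)^\top-\eta_aB(0)^\top B(0)\succ0\big).$$

*There is a deterministic data set with $\|T-[\mathbb I\ \ 0]\|<\delta$ such that, with probability at least $p-\delta$, the solution of (1) has times $t_1<\dots<t_{2^m}$ with*

$$\|M(t_l)-E_{w^l}\|<\delta,\qquad l=1,\dots,2^m .$$

The probability $p$ is close to one for several common initialisations.

- **Zero second layer.** If $A(0)$ is Gaussian and $B(0)=0$, as in LoRA (Hu et al., 2022), then $p=1$ for all learning rates, already when $d_x=2h$.
- **Common variance.** If all weights are independent $\mathcal N(0,\sigma_0^2)$, with $\eta_a=\eta_b$ and $d_x=25h+1$, then $p\ge1-2e^{-h/8}$ for every $\sigma_0>0$.
- **Fan-in scaling.** With variances $1/d_x$ and $1/h$ in the two layers and $d_x=25h+1$, the same bound holds whenever $\eta_b\ge18\eta_a$.

Olmin and Lindsten parametrise the true weights as fractions $1-\rho_i$ of the fitted ones. We use the corresponding true models.

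**Corollary 1.** *Let $\delta'=2\sqrt h\,\delta\le1/20$, and let $\overline M$ be diagonal with entries $1-\rho_i\in[0,1]$. On the event of Theorem 1:*

1. *If $\rho=|\rho_{2m+2}-\rho_{2m+3}|>2\delta'$, then $\mathcal L_{\mathcal G}$ has $2^{h-4}$ descents alternating with as many ascents, each of size at least $\rho-2\delta'$.*
2. *If $\overline M=E_{w^1}$, then $\mathcal L_{\mathcal G}(t_l)$ is within $\delta'$ of the number of ones in $w^l$. The descents after $t_1$ add up to at least $0.9\cdot2^{h-4}$, although $\mathcal L_{\mathcal G}(t_1)\le\delta'$ and the zero predictor has error $h/2$.*
3. *The training loss decreases by at most $2\delta'$ on $[t_1,t_{2^m}]$.*

By Proposition 1, the curve in part 2 is not within uniform distance $1/4$ of any superposition. Such a superposition would be at most $0.3$ at time $t_1$, and would later fall by at least $0.4$.

### 3.4 A faster first layer

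The condition defining $p$ becomes easier to satisfy as the second layer becomes faster. The opposite limit behaves differently.

**Proposition 2.** *Fix any $\Lambda\succ0$, $T$ and $A(0)$. Let $B(0)$ have orthonormal columns, and let $\eta_b=1$. As $\eta_a\to\infty$, $M(t)$ converges for $t>0$ to a curve of length at most $\frac{\pi}{\sqrt2}\,h\,d_y\|T\|_{\rm op}$.*

The same bound applies to the total variation of $\sqrt{2\mathcal L_{\mathcal G}}$ along this curve, for every true model. In Theorem 1, by comparison, $\|T\|_{\rm op}\le1+\delta$ and the path has length at least $(\sqrt2-2\delta)(2^{h-2}-1)$.

## 4 Discussion

The description of the generalisation error as a superposition, on which the necessary condition of Olmin and Lindsten rests, does not extend to random initialisation on nearly aligned data. Allowing more terms or a small approximation error does not repair it. The network in Theorem 1 is close to a decoupled model at every vertex, but which features it holds changes exponentially often.

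**The faster layer.** Theorem 1 and Proposition 2 support a worst-case version of the hypothesis of Heckel and Yilmaz. In coupled linear networks, the relative speed of the layers can decide between exponential and polynomial path length.

**The training loss as an indicator.** Olmin and Lindsten ask whether incremental learning could signal double descent. In our example, exponentially many deep descents take place within a single, arbitrarily flat plateau of the training loss.

**Limitations.** The data are worst-case, and the label noise is a fixed realisation. They depend on the law of the initialisation, although not on the draw. The hidden layer is a bottleneck. The inputs are large and extremely ill-conditioned, and we do not quantify the condition number. Since the input scale is chosen after $\sigma_0$, the theorem does not concern vanishing initialisation on fixed data. That regime remains open here, as does the case of exactly shared singular vectors.

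# Supplementary material

## A Theoretical derivations

The letters $c$ and $C$ denote positive constants that may change between lines.

### A.1 Proof of Proposition 1

Sampled at the times $t_l$, each term of $\ell$ gives a non-negative sequence that is first non-increasing and then non-decreasing. Its decreases add up to at most its first value. Now sum over the terms, using subadditivity of $\max\{\cdot,0\}$. ∎

### A.2 Proof of Lemma 1

The flow (1) reads

$$\dot A=NB^\top(T-NBAD)D,\qquad \dot B=N(T-NBAD)DA^\top ,$$

and conserves $\Gamma=AA^\top-B^\top B\succ0$.

**Initial phase.** In the time $N^2t$, the vector field converges as $N\to\infty$ to that of

$$\dot A=-B^\top BAD^2,\qquad \dot B=-BAD^2A^\top. \tag{4}$$

This flow also conserves $\Gamma$, and does not increase $\|A\|$ or $\|B\|$. If $\mu>0$, then $AD^2A^\top\succeq c\Gamma$. If $\mu=0$, then $a$ is constant, $(A',B)$ evolves independently of it, and $AD^2A^\top\succeq\Gamma-aa^\top\succ0$. In both cases $B$ decays exponentially, so $A$ converges. Define $\pi_\mu$ to be the limit. It has the form and satisfies the identities in part 2.

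Consider a real point $(A_*,0,\mu_*)$ with $A_*D^2A_*^\top\succ0$. For nearby *complex* values of $(A,B,\mu)$, the Hermitian part of $AD^2A^\top$ is uniformly positive definite. Hence $B$ decays at a uniform exponential rate, and $A$ moves by only $O(\|B(0)\|^2)$. Near such a point, $\pi$ is therefore a uniform limit of holomorphic functions of $(A,B,\mu)$, and so is analytic.

Every trajectory from $\Omega$ enters such a neighbourhood, and $\pi$ is constant along trajectories. Thus $\pi$ is analytic everywhere, and in particular continuous at $\mu=0$. The map $\pi'$ restricts to the identity on $\{B=0\}$, so it is a submersion near that set. Composing with the flow of (4) shows that it is a submersion everywhere. Preimages of null sets are therefore null, which completes part 2.

**Slow phase.** Fix $\mu>0$. By continuous dependence, there are times $t_N\to0$ with $(A,B)(t_N)\to(\pi_\mu,0)$. Since the loss decreases, $\|BAD\|\le C$ for all $t$ and $N\ge1$. Together with $AA^\top=\Gamma+B^\top B$, this bounds $B$ and confines $A$ to a compact set of full-rank matrices.

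Put $Q=NB-T(AD)^+$, where $+$ denotes the pseudoinverse. Then $\|Q\|\le CN$ and $\|Q(t_N)\|=o(N)$. We have $f(A)=\frac12\|T\|^2-\min_U\frac12\|T-UAD\|^2$, with minimiser $U=T(AD)^+$. It follows that

$$\dot A=\nabla f(A)+O(\|Q\|+\|Q\|^2),\qquad \dot Q=-N^2QAD^2A^\top+O(\|\dot A\|).$$

For large $N$ this gives $\frac d{dt}\|Q\|\le-cN^2\|Q\|+C$, and so

$$\|Q(t)\|\le o(N)\,e^{-cN^2(t-t_N)}+CN^{-2}.$$

Hence $Q(t)\to0$ and $\int_{t_N}^t(\|Q\|+\|Q\|^2)\to0$ for each $t>0$. Grönwall's inequality yields $A(t)\to\bar A(t)$. Since $M=QAD+TP_{\operatorname{row}(AD)}$, part 1 follows. ∎

### A.3 Proof of Lemma 2

For a symmetric matrix $H$, write $H[v]=v^\top Hv$ and $F_H(V)=\operatorname{Tr}(HP_V)$. Let $H_V$ be the compression of $H$ to $V$.

For $j=0,\dots,m$ we work on the coordinates $1,\dots,2j+3$, with $K_j=\{2,4,\dots,2j+2\}$. We construct a symmetric matrix $H$, a vector $r$, and a smooth curve $V(x)\in\mathcal C_{K_j}$, $|x|\le\bar x$, with $q_{23}=x$. With $g=Hr$ and $g_V=P_Vg$, define the *signal*

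$$z(V)=g_V^\top H_V^{-1}g_V-H[r].$$

We maintain four properties.

- **(a)** $V(x)$ is a non-degenerate local maximum of $F_H$ on $\mathcal C_{K_j}\cap\{q_{23}=x\}$, and $\frac d{dx}F_H(V(x))>0$.
- **(b)** $H$ is positive definite on every $V(x)$.
- **(c)** $r\in V(0)$ and $V(0)\perp e_1,e_3$. The eigenvectors of $H$ with positive eigenvalues span $V(0)\oplus\mathbb R(e_1+e_3)$. There is exactly one negative eigenvalue, with eigenvector $e_1-e_3$.
- **(d)** There are disjoint closed intervals $O_1<\dots<O_{2^j}$ in $[0,\bar x]$. On $O_l$, the projection $P_{V(x)}$ is at distance less than $(j+1)\beta/(m+1)$ from the projection onto the coordinates $\{2\}\cup\{2i+2+w_i:1\le i\le j\}$, where $w$ is the $l$th Gray word of length $j$. The signal $z(V(x))$ is below $1/2$ at one end of $O_l$ and above $2$ at the other. The low end is the left one exactly when $l$ is odd.

**Base case.** Take

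$$H=\begin{pmatrix}0&1&2\\1&2&1\\2&1&0\end{pmatrix},\qquad V(x)=\mathbb R(e_2+xe_3),\qquad r=r_0e_2 .$$

The vector $e_1-e_3$ has eigenvalue $-2$, and the other eigenvalues are $2\pm\sqrt2$. Each slice of the cell is a point, and

$$F_H(V(x))=\frac{2+2x}{1+x^2},\qquad z(V(x))=\frac{r_0^2x^2}{2+2x}.$$

Choose $\bar x\le1/3$ small and then $r_0$ large. Properties (a)–(d) hold with $O_1=[0,\bar x]$.

**Adding two features.** Let $\mathbf e=(1,0)^\top$ and $\mathbf c=(1,\gamma)^\top$. We will choose first $\gamma>0$ and then $\alpha>0$ small. For $v$ in the old space and $u\in\mathbb R^2$, define

$$\widetilde H[v,u]=H[v+\alpha(\mathbf c^\top u)r]+\alpha^2u_1^2. \tag{5}$$

The points of $\mathcal C_{K_{j+1}}$ are exactly the hyperplanes $\widetilde V=(V\oplus\mathbb R^2)\cap\nu^\perp$, where $V\in\mathcal C_{K_j}$ and $\nu\in V\oplus\mathbb R^2$ is a unit vector with non-zero last coordinate. The coordinate $q_{23}$ is the same for $V$ and $\widetilde V$, and

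$$F_{\widetilde H}(\widetilde V)=F_H(V)+\text{const}-\widetilde H[\nu]. \tag{6}$$

Let $V$ range over a compact neighbourhood of the curve on which $H_V\succ0$. As $\alpha\to0$, all but two eigenvalues of $\widetilde H_{V\oplus\mathbb R^2}$ tend to those of $H_V$. To find the other two, write an eigenvalue as $\alpha^2\zeta$ and its eigenvector as $(\alpha v,u)$. The eigenvalue equation becomes

$$v=-(H_V-\alpha^2\zeta)^{-1}g_V\,\mathbf c^\top u,\qquad \Big[\mathbf e\mathbf e^\top-\big(g_V^\top(H_V-\alpha^2\zeta)^{-1}g_V-H[r]\big)\mathbf c\mathbf c^\top\Big]u=\zeta u .$$

At $\alpha=0$, the matrix in brackets is

$$\mathcal K(z)=\begin{pmatrix}1-z&-\gamma z\\-\gamma z&-\gamma^2z\end{pmatrix},\qquad z=z(V).$$

Either $z=0$ or its off-diagonal entry is non-zero. In both cases its eigenvalues $\zeta_-<\zeta_+$ are distinct. Let $u_\pm$ be unit eigenvectors. In both cases $u_-$ has a non-zero second coordinate. Moreover $\zeta_+>0$, because the determinant is negative for $z>0$ and the first diagonal entry is positive for $z\le0$.

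By the implicit function theorem, these eigenvalues continue to smooth functions $\zeta_\pm(V,\alpha)$. For small $\alpha>0$, the two lowest eigenvalues of the compression are $\alpha^2\zeta_\pm(V,\alpha)$, and their eigenvectors tend uniformly to $(0,u_\pm)$.

**Properties (a) and (b).** For fixed $V$, (6) has a non-degenerate maximum at the lowest eigenvector $\nu$. Up to a constant, the maximal value is

$$F_H(V)-\alpha^2\zeta_-(V,\alpha). \tag{7}$$

This function converges to $F_H$ in $C^2$. On each slice it therefore has a non-degenerate local maximum $V_\alpha(x)$, which is its only critical point near $V(x)$. The curve $V_\alpha$ is smooth and converges uniformly to $V$, and the maximal value still has a positive derivative in $x$.

Let $\widetilde V(x)$ be the corresponding hyperplane in $V_\alpha(x)\oplus\mathbb R^2$. The Hessian of (6) on the slice is negative definite there, since its $\nu$-block is negative definite and its Schur complement is the Hessian of (7). This proves (a). The lowest eigenvalue of $\widetilde H$ on $\widetilde V(x)$ is $\alpha^2\zeta_+(V_\alpha(x),\alpha)>0$, which proves (b).

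**Property (c).** By (5), $\widetilde H$ has one more positive eigenvalue and one more zero eigenvalue than $H$. Its kernel is spanned by $\ker H$ and $\nu_0=(-\alpha\gamma r,0,1)$. Since $g\perp e_1-e_3$, the vector $e_1-e_3$ is still an eigenvector. The positive eigenvectors of $\widetilde H$ therefore span $\widetilde V_0\oplus\mathbb R(e_1+e_3)$, where

$$\widetilde V_0=(V(0)\oplus\mathbb R^2)\cap\nu_0^\perp .$$

We claim that $\widetilde V(0)=\widetilde V_0$. The derivative of $F_{\widetilde H}$ at $\widetilde V_0$ with respect to $q_{ik}$ has the form $2e_k^\top(\mathbb I-P_{\widetilde V_0})\widetilde Hv$ with $v\in\widetilde V_0$. The vector $(\mathbb I-P_{\widetilde V_0})\widetilde Hv$ is a multiple of $e_1+e_3$, whereas the free coordinates of the slice all have $k\ge5$. Thus $\widetilde V_0$ is critical on the slice. Also, $\nu_0$ is the lowest eigenvector on $V(0)\oplus\mathbb R^2$. Hence $V(0)$ is critical for (7), and uniqueness gives the claim.

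Next, direct multiplication gives $\widetilde H(-\alpha r,1,0)=\alpha^2(0,\mathbf e)$. Let $\tilde r$ be the projection of $(-\alpha r,1,0)/(\sqrt3\,\alpha)$ onto $\nu_0^\perp$. Then $\tilde r\in\widetilde V(0)$, which completes (c), and

$$\tilde g=\widetilde H\tilde r=\tfrac{\alpha}{\sqrt3}(0,\mathbf e),\qquad \widetilde H[\tilde r]=\tfrac13 .$$

**Property (d).** Expand the new signal $\tilde z$ in eigenvectors of $\widetilde H_{\widetilde V(x)}$. All but the lowest contribute $O(\alpha^2)$. So, uniformly in $x$ as $\alpha\to0$,

$$\widetilde V(x)\to V(x)\oplus\mathbb Ru_+,\qquad \tilde z\to\frac13\Big(\frac{u_{+,1}^2}{\zeta_+}-1\Big)=\frac{1-\zeta_+}{3(\zeta_+-\zeta_-)} .$$

The equality uses $u_{+,1}^2=(\zeta_+-\mathcal K_{22})/(\zeta_+-\zeta_-)$ and $\mathcal K_{22}=\det\mathcal K=\zeta_+\zeta_-$. As $\gamma\to0$ we have $\mathcal K(z)\to\operatorname{diag}(1-z,0)$, which gives the following uniform limits.

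| Range of $z$ | Limit of $\pm u_+$ | New bit | Limit of $\tilde z$ | Values at the endpoints |
|---|---|---|---|---|
| $[1/2,\,7/8]$ | $(1,0)$ | $0$ | $\dfrac{z}{3(1-z)}$ | $1/3,\ 7/3$ |
| $[8/7,\,2]$ | $(0,1)$ | $1$ | $\dfrac1{3(z-1)}$ | $7/3,\ 1/3$ |

For odd $l$, the interval $O_l$ contains a subinterval on which $z$ crosses the first range upwards while staying inside it, followed by one on which it does so for the second range. For even $l$, it contains a downward crossing of the second range followed by a downward crossing of the first.

In both cases, for small $\gamma$ and $\alpha$, the new signal goes from below $1/2$ to above $2$ on the left subinterval, and the other way on the right one. The new bits are $0,1$ for odd $l$ and $1,0$ for even $l$. This is the Gray code recursion, and the added error in the projection is as small as we wish. Hence (d) holds.

**The target.** After $m$ steps, add coordinate $0$ and put

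$$T=\Big[\big(\mathbb I+\tau\operatorname{diag}(\|H\|_{\rm op}+1,\,H)\big)^{1/2}\ \ \ 0\Big].$$

Take $\tau>0$ so small that the square root is positive definite and $\|T-[\mathbb I\ \ 0]\|<\beta$. Let $V^\circ=V(0)$, and let the final curve be $\widehat V(x)=\mathbb Re_0\oplus V(x)$. Part 3 of the lemma follows from (c). Part 2 follows from (d), by choosing $x_l$ in the interior of $O_l$.

For part 1, note that in the old forward coordinates $F$ equals $\frac\tau2F_H$ plus a constant. The additional forward coordinates are the $q_{0k}$ with $k<d_y$, and the $q_{ik}$ with $k\ge d_y$. The function $F$ is invariant under reflection of coordinate $0$, and under joint reflection of the coordinates $k\ge d_y$. Hence its gradient in these two groups vanishes, and its Hessian is block diagonal with respect to the three groups.

Replacing $e_0$ by $e_0+v$, with $v$ supported on the odd coordinates below $d_y$, changes $2F$ by

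$$-\frac{v_\perp^\top(s\mathbb I-G')v_\perp}{1+\|v_\perp\|^2},\qquad v_\perp=(\mathbb I-P_{V(x)})v,$$

and $v\mapsto v_\perp$ is injective on such vectors. Replacing $\widehat V(x)$ by the graph of a linear map $Z$ into the coordinates $k\ge d_y$ gives $2F=\operatorname{Tr}\big((\mathbb I+Z^\top Z)^{-1}(T^\top T)_{\widehat V(x)}\big)$, where the compression is positive definite. Both additional Hessian blocks are therefore negative definite. ∎

### A.4 Proof of Lemma 3

Constants $c,C$ may depend on $T,\kappa,\theta$, but not on $\epsilon$ or $\mu$. Constants $c_\epsilon,C_\epsilon$ may also depend on $\epsilon$ and $A_\infty$. We write $o(1)$ for quantities that vanish as $\mu$ and the initial distance to $A_\infty$ tend to zero, with $\epsilon$ fixed. As $AA^\top$ is conserved, the singular values of $A$ stay in $[1/(2\kappa),2\kappa]$.

While $A'$ has full rank, put $V'=\operatorname{row}(A'D')$, and let $\xi$ be the minimum-norm solution of $A'D'\xi=\mu a$. Then $\operatorname{row}(AD)$ is the hyperplane in $\mathbb Re_0\oplus V'$ with normal $(1,-\xi)$. Its distance from $e_0$ is $(1+\|\xi\|^2)^{-1/2}$, and

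$$\mathcal E:=f(A)-F(V^*)=R-\Delta,\qquad R=\frac{\xi^\top(s\mathbb I-G')\xi}{2(1+\|\xi\|^2)},\qquad \Delta=F(V^*)-F(V')\ge0 .$$

By Lemma 2, $s\mathbb I-G'\succ0$, and $V^*$ is the unique, non-degenerate maximum of $F$ among $h$-dimensional subspaces of $e_0^\perp$.

**Settling.** Near $A_\infty$ we have $\|\nabla R\|\le C_\epsilon\mu^2$ and $\|\nabla\Delta\|\ge c_\epsilon\sqrt\Delta$. As long as $\Delta\ge\mu^3$, it follows that $\|\nabla R\|\le\frac12\|\nabla\Delta\|$. Hence

$$\dot\Delta\le-\tfrac12\|\nabla\Delta\|^2,\qquad\|\dot A\|\le-C_\epsilon\tfrac d{dt}\sqrt\Delta .$$

There is thus a time $t'$ with $\Delta\le\mu^3$ and $A=A_\infty+o(1)$.

At $A_\infty$, the first row of $D_J^{-1}A_J^{-1}A'D'$ is $e_1+e_3$, where $D_J=\operatorname{diag}(d_i)_{i\in J}$. Cramer's rule gives $(e_1+e_3)^\top\xi=\mu\det A_I/\det A_J$. By continuity of $\xi/\mu$, we have $c\mu\le\|\xi\|\le C_\epsilon\mu$ at time $t'$, and so

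$$\mathcal E(t')\ge c\mu^2. \tag{8}$$

**A gradient bound.** Let $\omega$ be the distance from $e_0$ to $\operatorname{row}(A)$, so that

$$\omega^2=\frac{\det(A'A'^\top)}{\det(AA^\top)}=\frac1{1+\|A'^+a\|^2}.$$

Moving $A$ in the direction $ae_0^\top$ scales $\xi$ and fixes $V'$. The derivative of $f$ in this direction is at least $c\|\xi\|^2/(1+\|\xi\|^2)^2$. Since $\nabla f\,A^\top=0$, it is also at most $\|a\|\,\omega\,\|\nabla f\|$. Therefore

$$\|\nabla f\|\ge\frac{c\,\|\xi\|^2}{\omega\,(1+\|\xi\|^2)^2}. \tag{9}$$

Comparing $\xi$ with the solution $\mu D'^{-1}A'^+a$ gives $\omega\|\xi\|\le\mu$.

When $V'=V^*+o(1)$, this can be refined. The non-pivot entries of $A_J^{-1}A'$ are $q_{ik}d_i/d_k$, where the $q_{ik}$ are the $J$-coordinates of $V'$. Since $V^*\in\mathcal C_J$, these entries are bounded by $C+o(1)$. Hence $\omega\le C|\det A_J|$. Now compare $\xi$ with the solution $\mu D_J^{-1}A_J^{-1}a$ supported on $J$. Cramer's rule and (3) give

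$$\omega\|\xi\|\le C\mu\varrho,\qquad\varrho:=|\det A_I|+\epsilon. \tag{10}$$

**The exchange.** Let $t''$ be the first time after $t'$ at which $\|\xi\|=1/\epsilon$. Until then $A'$ has full rank, since a loss of rank would put $e_0$ in $\operatorname{row}(AD)$. As $\mathcal E$ increases, (8) gives

$$\Delta\le R\le C\|\xi\|^2,\qquad\|\xi\|^2\ge c\,\mathcal E\ge c\mu^2 .$$

By (9) and $\omega\|\xi\|\le\mu$, we have $\|\nabla f\|\ge c_\epsilon\|\xi\|^3/\mu$. This is bounded away from zero, so $t''<\infty$.

Call a time in $[t',t'']$ *early* if $\|\xi\|\le\mu^{1/4}$, and *late* otherwise. We use $\|\dot A\|=\dot{\mathcal E}/\|\nabla f\|$. At late times $\|\nabla f\|\ge c_\epsilon\mu^{-1/4}$, so the total distance travelled at late times is $o(1)$. As $\varrho\ge\epsilon$, these times also change $\log\varrho$ by only $o(1)$.

At early times $\Delta=o(1)$, so $V'=V^*+o(1)$. Then (9) and (10) give $\|\nabla f\|\ge c\,\mathcal E^{3/2}/(\mu\varrho)$. Since $|\dot\varrho|\le C\|\dot A\|$,

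$$\Big|\frac d{dt}\log\varrho\Big|\le C\mu\,\mathcal E^{-3/2}\dot{\mathcal E}.$$

By (8), the integral of the right-hand side is at most $C$. Thus $\varrho(t'')\ge c$. For small $\epsilon$ this yields $|\det A_I|\ge c/2$, and so $\|A_I^{-1}\|_{\rm op}\le C$ at time $t''$.

**The position at time $t''$.** At the last early time, the rows of $A'D'$ are within $o(1)$ of $V^*$. This remains true at $t''$, since the distance travelled in between is $o(1)$.

Let $v_i$, $i\in I$, be the rows of $D_I^{-1}A_I^{-1}AD$. For $i\ne0$, the vector $v_i$ vanishes in coordinate $0$ and is within $o(1)$ of $V^*$. Its coordinate $1$ is $O(d_1/d_i)=O(\epsilon^2)$. A vector in $V^*$ is determined by its entries in $J$, so $v_i$ is within $C\epsilon^2+o(1)$ of the corresponding basis vector of $V^\circ$.

Finally, $\operatorname{row}(AD)$ contains a vector $y$ with $\|y-e_0\|\le\epsilon$. Writing $y=\sum_{i\in I}y_iv_i$ shows that $v_0=e_0+O(\epsilon)$. Hence $A(t'')$ is $\kappa'$-ready, with $\kappa'$ independent of $\epsilon$. ∎

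### A.5 Proof of Lemma 4

Start time at the ready state. Split the $I$-coordinates into $x=q_{23}$, the other forward coordinates $u$, and the backward coordinates $b$. By Lemma 2 and the implicit function theorem, the maximiser in $u$ extends to a smooth function $u^*(x,b)$ for small $b$. Put

$$\phi(x,b)=F(x,u^*(x,b),b),\qquad\Delta=\phi-F .$$

There is a tube $\{|x|\le\bar x,\ \|u-u^*\|\le c,\ \|b\|\le c\}$, independent of $\epsilon$ and $\mu$, on which

$$c\|u-u^*\|^2\le\Delta\le C\|u-u^*\|^2,\quad\|\nabla_u\Delta\|\ge c\sqrt\Delta,\quad\partial_xF\ge c,\quad\partial_x\phi\ge c .$$

Follow the solution until it leaves either this tube or the ball $\|A-A(0)\|\le1/(2\kappa')$. On the ball, $Z=A_I^{-1}A_{I^c}$ is bounded. Its differential $dZ=A_I^{-1}(dA_{I^c}-dA_I\,Z)$ is onto, with singular values in $[c,C]$.

The coordinates are $q_{ik}=Z_{ik}d_k/d_i$. By (3), the factor $d_k/d_i$ equals $\epsilon^{-1}$ for $x$, is at least $\epsilon^{-2}$ for $u$, and is at most $\epsilon^2$ for $b$. Consequently,

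$$\|b\|\le C\epsilon^2,\qquad\|\nabla_A\phi\|\le\frac C\epsilon,\qquad\|\nabla_A\Delta\|\ge\frac{c\sqrt\Delta}{\epsilon^2},\qquad\|\nabla_Af\|\ge\frac c\epsilon .$$

The derivative $\dot\Delta=\langle\nabla_A\Delta,\nabla_A\phi-\nabla_A\Delta\rangle$ is negative whenever $\sqrt\Delta>C\epsilon$. Since $\Delta(0)=O(\epsilon^2)$, we obtain $\|u-u^*\|\le C\epsilon$ throughout. The distance travelled is $\int\dot f/\|\nabla_Af\|\le C\epsilon$, so the solution does not reach the boundary of the ball. Also $\phi(x,b)\ge f(A(0))\ge\phi(0,0)-C\epsilon$, which gives $x\ge-C\epsilon$.

Since $\dot f\ge c/\epsilon^2$, the solution leaves the tube in finite time, and the only remaining exit is $x=\bar x$. The first times at which $x$ equals $x_1,\dots,x_{2^m}$ have the required property. ∎

### A.6 Proof of Theorem 1 and Corollary 1

Normalise the learning rates as in Section 3.2, so that $p=\Pr(\Omega)$. Take $T$ from Lemma 2 with $\beta=\delta/3$. We choose $\kappa,\theta,\epsilon,\mu,N$ in this order. First choose $\kappa$ so that the bounded set

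$$\Omega_\kappa=\{\|A\|_{\rm op}\le\kappa,\ A'A'^\top-B^\top B\succeq\kappa^{-2}\mathbb I\}$$

has probability at least $p-\delta/4$.

**The flow with $\mu=0$.** We use two known results. A gradient trajectory of an analytic function that stays in a compact subset of its domain converges to a critical point (Łojasiewicz, 1984). For a $C^1$ self-map of a manifold with everywhere invertible differential, the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set (Lee et al., 2019).

Fix any $\epsilon<1$ and let $\mu=0$. Under (2), $a$ is constant and $A'A'^\top$ is conserved. So a full-rank $A'$ converges to a critical point $A'_\infty$. Since $A'\mapsto\operatorname{row}(A'D')$ is a submersion, $\operatorname{row}(A'_\infty D')$ is critical for $F$, and hence invariant under $G'$.

An invariant subspace other than $V^*$ contains an eigenvector whose eigenvalue is smaller than that of some eigenvector orthogonal to the subspace. Rotating the first towards the second increases $F$ to second order. The second result, applied to the time-one map, shows that $\operatorname{row}(A'_\infty D')=V^*$ for almost every starting point.

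By Lemma 1, this holds almost surely on $\Omega_\kappa$ when we start from $\pi_0(A(0),B(0))$. The limit $A_\infty=[a(0)\ \ A'_\infty]$ then satisfies the first three conditions of Lemma 3, and $A'_\infty$ is a function of $(A'(0),B(0))$ alone.

**The determinant condition.** Write $\det(A_\infty)_I=y^\top a(0)$, where $y$ is the cofactor vector of the columns $2,4,\dots,2m+2$. As in the derivation of (10), $(A_\infty)_J^{-1}A'_\infty$ is bounded uniformly in $\epsilon$. Since $A'_\infty A_\infty'^\top\succeq\kappa^{-2}\mathbb I$, we get

$$\kappa\|y\|\ge|\det(A_\infty)_J|\ge c .$$

For fixed $(A'(0),B(0))$, the condition $|y^\top a(0)|<\theta$ thus confines $a(0)$ to a slab of width $C\theta$. By Fubini's theorem, it holds on a subset of $\Omega_\kappa$ of Lebesgue measure at most $C\theta$, uniformly in $\epsilon$. (When $B(0)=0$, use Lebesgue measure on $A(0)$ alone.) By absolute continuity, we can choose $\theta$ so that this subset has probability at most $\delta/4$ for every $\epsilon$.

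**Conclusion.** Take $\kappa'$ from Lemma 3. Fix $\epsilon$ so small that Lemmas 3 and 4 apply and $C\epsilon<\delta/3$ in Lemma 4. With probability at least $p-\delta/2$, the limit $A_\infty$ satisfies all conditions of Lemma 3.

For each such initialisation, continuous dependence on $\mu$ shows that the solution of (2) from $\pi_\mu$ enters the neighbourhood in Lemma 3 for all small $\mu>0$. Lemmas 2–4 then give times $0<t_1<\dots<t_{2^m}$ with

$$\|TP_{\operatorname{row}(\bar A(t_l)D)}-E_{w^l}\|<2\beta+C\epsilon<\delta .$$

By Fatou's lemma, one deterministic $\mu>0$ achieves this with probability at least $p-3\delta/4$. By Lemma 1, for each successful initialisation the same strict inequalities hold for $M(t_l)$ once $N$ is large. A second application of Fatou's lemma gives one deterministic $N$ that works with probability at least $p-\delta$. This proves Theorem 1.

**The special cases.** If $B(0)=0$, the condition defining $p$ only requires $A'(0)$ to have full rank. For the other two cases, let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme singular values of a $k\times h$ standard Gaussian matrix with $k\ge h$. Each of the bounds $\sigma_{\min}\ge\sqrt k-\sqrt h-t$ and $\sigma_{\max}\le\sqrt k+\sqrt h+t$ fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).

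Take $t=\sqrt h/2$. At unit variance we obtain $\sigma_{\min}(A')\ge3.5\sqrt h$ and $\|B\|_{\rm op}\le2.92\sqrt h$, which covers the common variance case. Under fan-in scaling the bounds become $0.69$ and $2.92$, and $18\cdot0.69^2>2.92^2$.

**The corollary.** Since $\|\overline M-E_w\|\le\sqrt{2h}$, the error $\mathcal L_{\mathcal G}(t_l)$ is within $\delta'$ of $\frac12\|\overline M-E_{w^l}\|^2$. For odd $l$, the words $w^l$ and $w^{l+1}$ differ only in the last bit, which is alternately switched on and off. Switching it on changes $\frac12\|\overline M-E_w\|^2$ by $\rho_{2m+2}-\rho_{2m+3}$. There are $2^{m-2}=2^{h-4}$ switches of each kind, which proves part 1.

Part 2 follows because $w^1$ is the zero word, so that $\frac12\|E_{w^1}-E_w\|^2$ counts the ones in $w$, and $\rho=1$. For part 3, $\|T-M(t_l)\|$ is within $2\delta$ of $\sqrt h$ for every $l$. The training losses at $t_1$ and $t_{2^m}$ therefore differ by at most $4\sqrt h\,\delta=2\delta'$. ∎

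### A.7 Proof of Proposition 2

For fixed $B$ of full column rank, the equation for $A$ is linear, with the exponentially attracting equilibrium $B^+T\Lambda^{-1/2}$. In this situation Tikhonov's theorem (1952) states that, as $\eta_a\to\infty$, $A(t)$ approaches this equilibrium for $t>0$, and $B$ converges on bounded time intervals to the solution obtained by substituting it. Thus $M\to\Pi T$, where $\Pi$ projects onto the column space of $B$ and

$$\dot B=(\mathbb I-\Pi)SB(B^\top B)^{-1},\qquad S=TT^\top .$$

This equation conserves $B^\top B=\mathbb I$, so it is Oja's flow (Yan et al., 1994). Since $\dot B=SB-B(B^\top SB)$, the column space at time $t$ is the image of the initial one under $e^{tS}$.

Write $S=\lambda_{\min}(S)\mathbb I+\sum_{k=1}^{d_y-1}g_k\Pi_k$, where $\Pi_k$ projects onto the $k$ leading eigenvectors and $g_k\ge0$ are the eigenvalue gaps. Let $\sin^2\vartheta_{ki}$, $i=1,\dots,h$, be the ordered eigenvalues of $B^\top\Pi_kB$, with $\vartheta_{ki}\in[0,\pi/2]$. Then $\|(\mathbb I-\Pi)\Pi_kB\|^2=\sum_i\sin^2\vartheta_{ki}\cos^2\vartheta_{ki}$, and so

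$$\|\dot\Pi\|=\sqrt2\,\|(\mathbb I-\Pi)SB\|\le\sqrt2\sum_{k,i}g_k\sin\vartheta_{ki}\cos\vartheta_{ki}.$$

By the Courant–Fischer theorem, the numbers $\tan\vartheta_{ki}$ are the min-max values of $\|\Pi_kv\|/\|(\mathbb I-\Pi_k)v\|$ over the column space. Applying $e^{tS}$ multiplies this ratio by at least $e^{g_kt}$. Hence $\vartheta_{ki}$ is non-decreasing, with $\dot\vartheta_{ki}\ge g_k\sin\vartheta_{ki}\cos\vartheta_{ki}$ almost everywhere.

Each of the fewer than $hd_y$ terms in the sum therefore has integral at most $\pi/2$. Since $\|\dot\Pi T\|\le\|\dot\Pi\|\,\|T\|_{\rm op}$, the proposition follows. ∎
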